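# Approximation Error Bounds via Random Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform approximation of multivariable functions having an integral representation by linear combinations of $n$ computational units is considered. Gnecco and Sanguineti proved that the error is at most of order $\sqrt{h/n}$, where $h$ is the VC dimension associated with the units. A short proof of their theorem is given, with an explicit constant. A Rademacher average is compared with twice the average over a random quarter of the sample. The comparison rests on one fourth-order finite difference, and its iteration gives the estimate. No covering numbers, packing lemmas, chaining, or concentration inequalities are needed. The only combinatorial tool is the Sauer–Shelah lemma, whose proof is included.

**Keywords:** approximation error, model complexity, Rademacher complexity, VC dimension, random thinning, Lindeberg's method.

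## 1 Introduction

Many approximation schemes, such as radial-basis-function networks, can be viewed as discretizations of an integral

$$f(\mathbf x)=\int K_{\mathbf x}(\mathbf t)\,\lambda(\mathbf t)\,d\mathbf t .$$

Each node $\mathbf t_i$ supplies a computational unit $\mathbf x\mapsto K_{\mathbf x}(\mathbf t_i)$. The efficiency of the scheme depends on how fast the error decreases with the number $n$ of nodes.

Girosi [2] drew the nodes at random and applied the theorem of Vapnik and Chervonenkis [3]. He obtained a uniform error of order $\sqrt{h\ln(n/h)/n}$, where $h$ is the VC dimension of $\{K_{\mathbf x}\}$. Gnecco and Sanguineti [1] bounded the error in terms of Rademacher complexity and deduced their main result, [1, Theorem 4.5], in which the logarithm is absent.

The difficulty lies in showing that a family of VC dimension $h$ has Rademacher averages of order $\sqrt{hn}$ on $n$ points. This fact goes back to the works of Dudley [4], Haussler [5], and Talagrand [6]. All the proofs known to us, including the textbook proof [7, Section 8.3], the simplification [8], and the recent treatments [9, 10], first estimate the sizes of nets at every scale and then chain the nets together.

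The proof given here needs neither step. Discard each sample point with probability $3/4$ and double the weights of those that remain. This preserves the first three moments of the random signs, so the Rademacher average can decrease only by a term of lower order. Roughly speaking, the average $w(n)$ on $n\ge h$ points satisfies

$$w(n)\le 2\,w(n/4)+O\big(h^{3/4}n^{1/4}\ln(en/h)\big),\qquad w(h)\le h,$$

and this recurrence gives $w(n)=O(\sqrt{hn})$.

The comparison technique is not new. It is Lindeberg's replacement method [11] applied to a smoothed maximum. Comparisons through this smoothing are due to Talagrand [12] and Chatterjee [13], among others; see also Sharma [14]. Our contribution is to compare a sample with its own subsample in this way, and to observe that the resulting recurrence removes the logarithm.

Section 2 fixes the notation. Section 3 recalls the theorem and its available proofs. Section 4 contains the new proof. Section 5 gives explicit estimates for Bessel and Gaussian units, and Section 6 discusses the method. Two elementary combinatorial facts are proved in the Appendix.

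## 2 Notations and definitions

Let $X\subseteq\mathbb R^d$ be measurable, and let $\|\cdot\|_\infty$ be the essential supremum norm on $X$. Let $(T,\mu)$ be a $\sigma$-finite measure space, with $X$ and $T$ nonempty. For a bounded measurable function $K:X\times T\to\mathbb R$ and $\lambda\in\mathcal L_1(\mu)$, we write $K_{\mathbf x}(\mathbf t)\triangleq K(\mathbf x,\mathbf t)$ and consider

$$f(\mathbf x)=\int_T K_{\mathbf x}(\mathbf t)\,\lambda(\mathbf t)\,d\mu(\mathbf t). \tag{1}$$

The setting of [1] is $T=X$ with the Lebesgue measure; measurability is tacit there. We do not require $K$ to be symmetric or positive semidefinite.

We let $\operatorname{sgn}(z)=1$ for $z\ge0$ and $\operatorname{sgn}(z)=-1$ for $z<0$. The *VC dimension* of $\{K_{\mathbf x}\}$ is, as in [1], the largest number $h$ of points of $T$ on which the functions

$$\mathbf t\mapsto\operatorname{sgn}(K_{\mathbf x}(\mathbf t)-\alpha),\qquad \mathbf x\in X,\ \alpha\in\mathbb R,$$

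realize all sign patterns. Since $\alpha$ is free, $h\ge1$. Bounds involving $h$ are trivial if $h=\infty$.

For $V\subseteq\{-1,1\}^n$ and $S\subseteq\{1,\dots,n\}$, we denote by $V|_S$ the set of restrictions to $S$ of the vectors of $V$. We say that $V$ *shatters* $S$ if $V|_S=\{-1,1\}^S$.

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, independent of all other random choices. When $\|\lambda\|_1\ne0$, let $\mathbf t_1,\dots,\mathbf t_n$ be independent with law $dP\triangleq|\lambda|\,d\mu/\|\lambda\|_1$. The *Rademacher complexity* of $\{K_{\mathbf x}\}$ is

$$\mathcal R_n\triangleq\frac1{\sqrt n}\,\mathbb E\,\Big\|\sum_{i=1}^n\varepsilon_iK(\cdot,\mathbf t_i)\Big\|_\infty .$$

Such norms are random variables by Tonelli's theorem. The definition in [1] uses the pointwise supremum, which can only increase $\mathcal R_n$.

## 3 Available proofs via covering numbers and chaining

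The result to be proved is the following.

**Theorem 3.1 (Gnecco & Sanguineti [1, Theorem 4.5])** *There is an absolute constant $C$ with the following property. Let $f$ be given by (1), with $T=X$ and $\mu$ the Lebesgue measure, and let $h$ be the VC dimension of $\{K_{\mathbf x}\}$. For each $n\ge1$, one can choose $\mathbf t_i\in X$ and $c_i\in\{-1,1\}$ so that the error $\big\|f-\frac{\|\lambda\|_1}{n}\sum_{i=1}^nc_iK(\cdot,\mathbf t_i)\big\|_\infty$ is at most*

*i) $C\|\lambda\|_1\sqrt{h/n}$, if $0\le K\le1$;*

*ii) $2\tau C\|\lambda\|_1\sqrt{h/n}$, if $|K|\le\tau$.*

The proof in [1] quotes four results: Talagrand's concentration inequality, Dudley's entropy integral, the Mendelson–Vershynin bound on covering numbers [15], and a comparison between scale-sensitive dimensions [16].

Standard arguments shorten it. Symmetrization [17] replaces Talagrand's inequality, and integration over level sets reduces the problem to binary vectors (see, e.g., [18]). We use both devices in Section 4.2. For binary vectors, the simplest previous argument that we know runs as follows [7, Section 8.3].

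- i) The Sauer–Shelah lemma bounds the number of patterns on each set of points.
- ii) A random extraction of coordinates turns this count into a packing bound that does not depend on $n$.
- iii) A sub-Gaussian maximal inequality bounds the expected maximum of finitely many Rademacher sums.
- iv) Nets are chosen at all scales, each vector is decomposed into increments between consecutive nets, and the bounds from ii) and iii) are summed over the scales.

We keep i) and the summation of a numerical series. Everything else is replaced by Lemma 4.1.

## 4 A simpler proof

### 4.1 Comparing a sample with a subsample

Let $\delta_1,\delta_2,\dots$ be independent, equal to $1$ with probability $1/4$ and to $0$ otherwise. Set $\xi_i\triangleq2\delta_i\varepsilon_i$. Thus $\xi_i$ takes the values $-2,0,2$ with probabilities $\frac18,\frac68,\frac18$.

**Lemma 4.1** *For every nonempty $U\subseteq\{-1,1\}^m$ and every $\theta>0$,*

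$$\mathbb E\max_{u\in U}\langle\varepsilon,u\rangle\le\mathbb E\max_{u\in U}\langle\xi,u\rangle+\frac{\ln|U|}{\theta}+\frac{m\theta^3}{4}.$$

**Proof.** For $z\in\mathbb R^m$, let $L(z)\triangleq\ln\sum_{u\in U}e^{\langle z,u\rangle}$. Then

$$\max_{u\in U}\langle z,u\rangle\le L(z)\le\max_{u\in U}\langle z,u\rangle+\ln|U|. \tag{2}$$

As a function of one coordinate, the others being fixed, $L$ has the form $g(s)=\ln(Ae^s+Be^{-s})$, with $A,B\ge0$ not both zero. Hence $|g'|\le1$ and $g''=1-(g')^2$. Differentiating twice more gives

$$g^{(4)}=\big(6(g')^2-2\big)\big(1-(g')^2\big)\ge-2 .$$

The effect of replacing $\varepsilon_i$ by $\xi_i$ is a fourth difference:

$$
\begin{aligned}
\mathbb E\,g(\theta\xi_i)-\mathbb E\,g(\theta\varepsilon_i)
&=\tfrac18\big[g(2\theta)-4g(\theta)+6g(0)-4g(-\theta)+g(-2\theta)\big]\\
&=\tfrac18\int_{[-\theta/2,\,\theta/2]^4}g^{(4)}(s_1+s_2+s_3+s_4)\,d\mathbf s\ \ge\ -\frac{\theta^4}{4}.
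\end{aligned}
$$

Replace the $m$ coordinates one at a time, conditioning each time on the others. This gives $\mathbb E\,L(\theta\varepsilon)\le\mathbb E\,L(\theta\xi)+m\theta^4/4$. Now apply (2) and divide by $\theta$. $\square$

Iterating this comparison gives the bound for binary vectors.

**Lemma 4.2** *Let $h$ be a positive integer, and let the nonempty set $V\subseteq\{-1,1\}^n$ shatter no set of more than $h$ indices. Then*

$$\mathbb E\max_{v\in V}|\langle\varepsilon,v\rangle|\le15\sqrt{hn}.$$

**Proof.** For $0<q\le n/h$, let the random set $S_q$ contain each index independently with probability $qh/n$. Define

$$W(q)\triangleq\mathbb E\max_{v\in V}\Big|\sum_{i\in S_q}\varepsilon_iv_i\Big|,\qquad \rho(q)\triangleq\frac{W(q)}{h\sqrt q}.$$

We have to show that $\rho(n/h)\le15$. Since $W(q)\le\mathbb E|S_q|=qh$, we always have $\rho(q)\le\sqrt q$.

Suppose that $q\ge1$, and let $U\triangleq V|_{S_q}\cup(-V|_{S_q})$. By the Sauer–Shelah lemma (Proposition 7.1), $|U|$ is at most twice the number of subsets of $S_q$ with at most $h$ elements. Therefore

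$$\mathbb E|U|\le2\sum_{k=0}^h\binom nk\Big(\frac{qh}{n}\Big)^k\le2q^h\sum_{k=0}^h\frac{h^k}{k!}\le2(eq)^h,$$

and Jensen's inequality gives $\mathbb E\ln|U|\le h(2+\ln q)$.

Apply Lemma 4.1 to $U$, conditionally on $S_q$, and take expectations. The set $\{i\in S_q:\delta_i=1\}$ has the law of $S_{q/4}$, so

$$W(q)\le2W(q/4)+\frac{h(2+\ln q)}{\theta}+\frac{qh\,\theta^3}{4}.$$

Choosing $\theta=2q^{-1/4}$ and dividing by $h\sqrt q$, we get

$$\rho(q)\le\rho(q/4)+\eta(q),\qquad \eta(q)\triangleq q^{-1/4}\big(3+\tfrac12\ln q\big). \tag{3}$$

The function $\eta$ is decreasing on $[1,\infty)$.

If $n<h$, then $\rho(n/h)<1$. Otherwise, write $n/h=4^Jq_0$ with an integer $J\ge0$ and $1\le q_0<4$. Applying (3) $J$ times,

$$\rho(n/h)\le\rho(q_0)+\sum_{j=1}^J\eta(4^jq_0)\le2+\sum_{j=1}^\infty\frac{3+j\ln2}{2^{j/2}} .$$

The last series equals $3(1+\sqrt2)+(4+3\sqrt2)\ln2<13$. $\square$

### 4.2 Approximation bounds

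The remaining steps are standard. The first combines Girosi's sampling [2] with symmetrization [17]. It implies [1, Theorem 4.3], which has $C(\mathcal R_n+\tau)$ in place of $2\mathcal R_n$.

**Theorem 4.3** *Let $f$ be given by (1), with $\|\lambda\|_1\neq0$. For each $n\ge1$, one can choose $\mathbf t_i\in T$ and $c_i\in\{-1,1\}$ so that*

$$\Big\|f-\frac{\|\lambda\|_1}{n}\sum_{i=1}^nc_iK(\cdot,\mathbf t_i)\Big\|_\infty\le\frac{2\|\lambda\|_1\mathcal R_n}{\sqrt n}.$$

**Proof.** Draw the $\mathbf t_i$ independently from $P$. Let $c_i\triangleq\operatorname{sgn}\lambda(\mathbf t_i)$ and $Y_i\triangleq c_iK(\cdot,\mathbf t_i)$, so that $\mathbb E\,Y_i(\mathbf x)=f(\mathbf x)/\|\lambda\|_1$. If $(Y_i')$ is an independent copy of $(Y_i)$, then

$$
\begin{aligned}
\mathbb E\Big\|\sum_iY_i-\frac{nf}{\|\lambda\|_1}\Big\|_\infty
&\le\mathbb E\Big\|\sum_i(Y_i-Y_i')\Big\|_\infty
=\mathbb E\Big\|\sum_i\varepsilon_i(Y_i-Y_i')\Big\|_\infty\\
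&\le2\,\mathbb E\Big\|\sum_i\varepsilon_iY_i\Big\|_\infty=2\sqrt n\,\mathcal R_n .
\end{aligned}
\tag{4}
$$

The four steps use, in order, Minkowski's integral inequality, the symmetry of the independent differences $Y_i-Y_i'$, the triangle inequality, and the fact that the $\varepsilon_ic_i$ are independent uniform signs given the nodes. For some choice of the nodes, the first norm in (4) does not exceed its expectation. Multiply by $\|\lambda\|_1/n$. $\square$

**Lemma 4.4** *Let $|K|\le\tau$, and let $h$ be the VC dimension of $\{K_{\mathbf x}\}$. For all fixed $\mathbf t_1,\dots,\mathbf t_n\in T$,*

$$\mathbb E\sup_{\mathbf x\in X}\Big|\sum_{i=1}^n\varepsilon_iK_{\mathbf x}(\mathbf t_i)\Big|\le15\,\tau\sqrt{hn}.$$

*In particular, $\mathcal R_n\le15\,\tau\sqrt h$.*

**Proof.** Let $V$ be the set of vectors $v(\mathbf x,\alpha)\triangleq\big(\operatorname{sgn}(K_{\mathbf x}(\mathbf t_i)-\alpha)\big)_{i=1}^n$, for $\mathbf x\in X$ and $\alpha\in\mathbb R$. If $V$ shatters a set of indices, the corresponding nodes are distinct and carry all sign patterns, so there are at most $h$ of them.

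For $|z|\le\tau$, one has $z=\frac12\int_{-\tau}^{\tau}\operatorname{sgn}(z-\alpha)\,d\alpha$. Thus, for every $\mathbf x$,

$$\Big|\sum_i\varepsilon_iK_{\mathbf x}(\mathbf t_i)\Big|=\frac12\Big|\int_{-\tau}^{\tau}\langle\varepsilon,v(\mathbf x,\alpha)\rangle\,d\alpha\Big|\le\tau\max_{v\in V}|\langle\varepsilon,v\rangle| .$$

The statement follows from Lemma 4.2. $\square$

**Theorem 4.5** *Let $f$ be given by (1), let $|K|\le\tau$, and let $h$ be the VC dimension of $\{K_{\mathbf x}\}$. For each $n\ge1$, one can choose $\mathbf t_i\in T$ and $c_i\in\{-1,1\}$ so that*

$$\Big\|f-\frac{\|\lambda\|_1}{n}\sum_{i=1}^nc_iK(\cdot,\mathbf t_i)\Big\|_\infty\le30\,\tau\,\|\lambda\|_1\sqrt{\frac hn}.$$

*In particular, both parts of Theorem 3.1 hold with $C=30$.*

**Proof.** If $\|\lambda\|_1=0$, the error is zero. Otherwise, combine Theorem 4.3 and Lemma 4.4. For part i) of Theorem 3.1, take $\tau=1$. $\square$

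## 5 Application to Bessel and Gaussian units

We now make the constants explicit in the applications of [1, Section 5]. Let $X=\mathbb R^d$ and $r>d$. The Bessel potential of order $r$ has the representation [19, p. 132]

$$\beta_r(\mathbf z)=\int_0^\infty e^{-\|\mathbf z\|^2/(4u)}\,\omega(u)\,du,\qquad \omega(u)\triangleq\frac{u^{(r-d)/2-1}e^{-u}}{(4\pi)^{d/2}\,\Gamma(r/2)}. \tag{5}$$

It is therefore continuous, positive, and radially decreasing to zero. Its maximum is $\kappa\triangleq\beta_r(\mathbf 0)=\int_0^\infty\omega(u)\,du<\infty$.

**Corollary 5.1** *Let $f=\beta_r*\lambda$, with $r>d$ and $\lambda\in\mathcal L_1(\mathbb R^d)$, and let $n\ge1$. Each of the following bounds holds for a suitable choice of $\mathbf t_i\in\mathbb R^d$, $c_i\in\{-1,1\}$, and $b_i>0$:*

$$\sup_{\mathbf x\in\mathbb R^d}\Big|f(\mathbf x)-\frac{\|\lambda\|_1}{n}\sum_{i=1}^nc_i\,\beta_r(\mathbf x-\mathbf t_i)\Big|\le30\,\kappa\|\lambda\|_1\sqrt{\frac{d+2}{n}},$$

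$$\sup_{\mathbf x\in\mathbb R^d}\Big|f(\mathbf x)-\frac{\kappa\|\lambda\|_1}{n}\sum_{i=1}^nc_i\,e^{-\|\mathbf x-\mathbf t_i\|^2/b_i}\Big|\le30\,\kappa\|\lambda\|_1\sqrt{\frac{d+3}{n}}.$$

**Proof.** The errors are continuous in $\mathbf x$, so their suprema and essential suprema coincide.

For the first bound, take $K_{\mathbf x}(\mathbf t)=\beta_r(\mathbf x-\mathbf t)$. Each set $\{K_{\mathbf x}\ge\alpha\}$ is a closed ball, the empty set, or $\mathbb R^d$. So it has the form $\{g\ge0\}$, with $g$ in the span of $1$, $\|\mathbf t\|^2$, and the $d$ coordinates of $\mathbf t$. Proposition 7.2 gives $h\le d+2$, and Theorem 4.5 applies with $\tau=\kappa$.

For the second bound, take $T=\mathbb R^d\times(0,\infty)$ and $K_{\mathbf x}(\mathbf t,u)=e^{-\|\mathbf x-\mathbf t\|^2/(4u)}$. By (5), $f$ has the form (1) with the weight $\lambda(\mathbf t)\omega(u)$, whose $\mathcal L_1$ norm is $\kappa\|\lambda\|_1$. The set $\{K_{\mathbf x}\ge\alpha\}$ equals $T$ if $\alpha\le0$, and equals $\{-\|\mathbf x-\mathbf t\|^2-4u\ln\alpha\ge0\}$ otherwise. Adding the function $u$ to the previous span gives $h\le d+3$. Apply Theorem 4.5 with $\tau=1$, and set $b_i=4u_i$. $\square$

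The normalizing factor $\kappa$ in front of the Gaussian sum is missing from [1, Corollary 5.2], and it cannot be dropped in general. Indeed, $\kappa>1$ for $r$ close to $d$. A nonnegative $\lambda$ concentrated near the origin then gives $f(\mathbf 0)>\|\lambda\|_1$, whereas the approximant without $\kappa$ never exceeds $\|\lambda\|_1$.

## 6 Discussion

**Why the logarithm disappears.** In Girosi's estimate, the logarithm of the number of patterns enters the main term. In Lemma 4.1, it enters only the cost of a comparison. After normalization, that cost carries the factor $q^{-1/4}$ in (3), which makes it summable. The proof does use a geometric sequence of sample sizes. However, it never measures the distance between two members of the family or approximates one by another.

**Relationships with other works.** Recursion on the sample size is familiar from discrepancy theory [20]. Csikós and Mustafa [8] use such a recursion to obtain the bound with the logarithm, and then remove the logarithm by packing and chaining. Their result also covers relative approximations, which we do not treat. A log-partition function on a random half-sample appears in an argument of Huang and Lu on sample compression, described and extended in [10]. In [10], the bound of Lemma 4.2 is an input and is proved by chaining.

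**Hypotheses on the kernel.** Kernels are defined in [1, Section 2] as symmetric and positive semidefinite. The theorem is nevertheless applied there to Gaussians of variable width, which are not of this kind. For this reason, we have used neither property. The proof also holds word for word with the pointwise supremum over any index set $X$, provided that each $K_{\mathbf x}$ and the suprema in (4) are measurable.

**The constant.** The value $30$ comes from a convenient choice of $\theta$ and has not been optimized.

## 7 Appendix

The first fact is due to Sauer [21] and to Perles and Shelah [22]; see also [3]. The form and proof below are Pajor's [23].

**Proposition 7.1 (Sauer–Shelah lemma)** *For a finite set $S$, every $V\subseteq\{-1,1\}^S$ shatters at least $|V|$ subsets of $S$. Hence, if $V$ shatters no set of more than $h$ elements, then $|V|$ is at most the number of subsets of $S$ with at most $h$ elements.*

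**Proof.** We use induction on $|S|$. The claim is clear if $S$ or $V$ is empty. Otherwise, fix $i\in S$ and split $V$ according to the $i$-th coordinate into $V_+$ and $V_-$, viewed as subsets of $\{-1,1\}^{S\setminus\{i\}}$. A set $I$ shattered by either part is shattered by $V$. If $I$ is shattered by both parts, then $V$ also shatters $I\cup\{i\}$. So $V$ shatters at least $|V_+|+|V_-|=|V|$ sets. $\square$

The second fact is used only in Section 5.

**Proposition 7.2 (Dudley [4])** *If $G$ is an $m$-dimensional linear space of real functions, then the functions $\operatorname{sgn}g$, $g\in G$, cannot realize all sign patterns on $m+1$ points.*

**Proof.** Given $m+1$ points $\mathbf t_i$, there is a nonzero vector $(a_i)$ such that $\sum_ia_ig(\mathbf t_i)=0$ for all $g\in G$. We may assume that some $a_i$ is negative. If $\operatorname{sgn}g(\mathbf t_i)=\operatorname{sgn}a_i$ for every $i$, then the sum is positive, a contradiction. $\square$
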